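# ON CURVE ESTIMATION BY ITERATED LOCAL MEDIANS AND THE VALUE OF EACH FIT

Claude

*Autonomous unpublished manuscript*

> A weighted mean of weighted means is again a weighted mean, but the same is not true of medians. We ask what is gained by composing $m$ least absolute deviation fits, all with weights fixed in advance, when a Lipschitz curve is estimated at a point under $L_1$-loss. If the Lipschitz constant, or the scale of the errors, is known only to within a large factor $\Lambda$, then the least possible inflation of risk is asymptotic to a constant multiple of $\Lambda^{2/(9m)}(\log\Lambda)^{(m-1)/(3m)}$. We find the constant for every $m$. The lower bound covers all ways of weighting and connecting the fits, and a simple cascade attains it. Of order $\log\Lambda$ fits are necessary and sufficient for the best adaptive rate. That rate is also attained by one weighted median of ordinary weighted medians. When the Lipschitz constant and the scale are known, two fits are strictly better than the best single fit.

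*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Adaptation, curve estimation, iterated median, least absolute deviation, minimax risk.

## 1. Introduction

Running medians have been applied in succession, each to the output of the last, at least since Tukey (1977). For a single local median, Fan and Hall (1994) found the best weights and the exact asymptotic minimax risk. We know of no corresponding result for two or more.

The question has no counterpart in $L_2$-theory. Linear smoothers are closed under composition, so the best linear smoother is also the best iterated one. Fan and Hall's analogue of the linear class consists of the least absolute deviation (LAD) estimators, which minimise $\sum w_i|Y_i-\theta|$ for fixed nonnegative weights. This class is not closed under composition. For example, the median of the medians of three disjoint triples is not a weighted median of the nine observations.

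We therefore consider a sequence of classes. Given observations $Y_i=g(x_i)+\varepsilon_i$, let $T_l$, for $l=1,\dots,m$ in turn, be the smallest minimiser of

$$\sum_{i=1}^n w_{li}|Y_i-\theta|+\sum_{j<l}w'_{lj}|T_j-\theta|. \tag{1.1}$$

The weights of each fit are nonnegative, are not all zero and do not depend on the responses. Otherwise they are arbitrary. Write $\widehat\Theta_m$ for the class of all estimators $T_m$ obtainable in this way. These classes increase with $m$, and we call the members of their union $\widehat\Theta_\infty$ *iterated medians*.

We wish to estimate $g(0)$ when $g$ belongs to

$$\mathcal G_a=\{g:\ |g(x)-g(0)|\le a|x|\ \text{ for all }x\}.$$

Let $f$ be the error density and $d$ the design density, and put $\nu=4nf(0)^2d(0)$. Let $Z$ be standard normal, and let $u_0=0.657\ldots$ minimise $u^{-1/3}E|Z+u|$. Fan and Hall showed that the minimax $L_1$-risk within $\widehat\Theta_1$ is asymptotic to

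$$C_0(a/\nu)^{1/3},\qquad C_0=(2/9)^{1/3}u_0^{-1/3}E|Z+u_0|=0.671\ldots. \tag{1.2}$$

It is attained by the triangular kernel with bandwidth $\{6u_0^2/(a^2\nu)\}^{1/3}$. We shall see that a second fit strictly reduces the constant $C_0$.

Iteration matters much more when the product $af(0)$, on which this bandwidth depends, is unknown. Suppose we know only that $a_0\le a\le\Lambda a_0$. Measure risk in the units of (1.2), by

$$\mathcal R(\hat\theta)=\sup_{a_0\le a\le\Lambda a_0}\ \sup_{g\in\mathcal G_a}(\nu/a)^{1/3}E_g|\hat\theta-g(0)|,\qquad \mathcal R_m=\inf_{\hat\theta\in\widehat\Theta_m}\mathcal R(\hat\theta).$$

Our main result is that, as $n\to\infty$ and $\Lambda\to\infty$ with $\Lambda\le n^{1/2}$,

$$\mathcal R_m\sim c_m\equiv\Big(\frac29\Big)^{1/3}\Big\{\frac2\pi\,(m-1)!\,\Big(\frac{2\log\Lambda}{3m}\Big)^{m-1}\Lambda^{2/3}\Big\}^{1/(3m)}. \tag{1.3}$$

This holds for each fixed $m$, and indeed whenever $m=o(\log\Lambda)$. The first three values are

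$$c_1\approx0.521\,\Lambda^{2/9},\qquad c_2\approx0.468\,\Lambda^{1/9}(\log\Lambda)^{1/6},\qquad c_3\approx0.445\,\Lambda^{2/27}(\log\Lambda)^{2/9}.$$

At the other extreme,

$$\mathcal R_m\sim\mathcal R_\infty\sim(\log\Lambda)^{1/3}\qquad\text{if }m/\log\Lambda\to\infty. \tag{1.4}$$

When the errors are double exponential, no estimator of any kind improves on (1.4). Thus medians with fixed weights can do the work of bandwidth selection with no asymptotic loss. If many fits are allowed, two rounds of them suffice for the rate in (1.4). They suffice for the constant as well when $\log\Lambda=o(\log n)$.

Our work draws on two lines of research. Compositions of medians were studied by Mallows (1980), and as stack filters by Wendt, Coyle and Gallagher (1986), whose threshold decomposition we use throughout. The closest work on their risk is that of Arias-Castro and Donoho (2009), who showed that a particular two-stage median filter improves the rate of convergence for functions with edges. In contrast, we optimise over all compositions of a given size, and obtain constants.

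The second line is pointwise adaptation. Its logarithmic cost was found by Lepski (1990); see also Brown and Low (1996). Exact constants in Gaussian white noise were given by Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001). For median regression and related robust methods, adaptive rates were obtained by Brown, Cai and Zhou (2008), Reiss, Rozenholc and Cuenod (2009) and Chichignoud and Lederer (2014). Ghoshal and Chatterjee (2026) derived pointwise rates for quantile total variation denoising by writing it as a min–max of order statistics.

The constant in (1.4) is the counterpart for medians of that of Lepski and Spokoiny, and its lower bound uses Lepski's two-point argument. Our cascade is related to the confidence interval rule of Goldenshluger and Nemirovski (1997). However, none of these studies limits the number of fits. The lower bound in (1.3) is far above the information-theoretic limit and needs a different argument. We attach an effective bandwidth to an arbitrary vector of weights, and show that every gap between the effective bandwidths has a cost, however the fits are connected.

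Section 2 states the results, and Section 3 discusses them and some remaining questions. All proofs are in Section 4.

## 2. Bounds for the risk of iterated medians

Let $Y_i=g(x_i)+\varepsilon_i$ for $1\le i\le n$. The design is nonrandom. We assume that, for a constant $d(0)>0$ and each $0<\eta<\frac12$,

$$\#\{i:|x_i|\le h\}\sim2n\,d(0)\,h\quad\text{uniformly in }n^{\eta-1}\le h\le n^{-\eta}. \tag{2.1}$$

Equally spaced designs satisfy (2.1). By Bernstein's inequality and the Borel–Cantelli lemma, so does almost every realisation of a random sample from a density $d$ that is continuous and positive at 0. The errors are independent, with a common density $f$ and median zero, and

$$f\text{ is continuous at }0,\qquad f(0)>0,\qquad E|\varepsilon_1|^\kappa<\infty\ \text{ for some }\kappa>0. \tag{2.2}$$

The moment condition is used only to control the tails of the estimators in the upper bounds. The constant $a_0>0$ is fixed, while $\Lambda=\Lambda_n$ satisfies

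$$\Lambda\to\infty,\qquad\Lambda\le n^{1/2}. \tag{2.3}$$

Put $L=\frac23\log\Lambda$. The number $m$ may depend on $n$. We first bound the performance of an arbitrary arrangement of $m$ fits.

**THEOREM 2.1.** *Assume* (2.1)–(2.3), *and let $m=o(L)$. Then, with $c_m$ as in* (1.3),

$$\mathcal R_m\ge\{1+o(1)\}c_m.$$

To attain this bound, let $k_h(x)=(1-|x|/h)_+$ and $\|k_h\|^2=\sum_ik_h(x_i)^2$. Take bandwidths $h_1\ge\dots\ge h_m$ and nonnegative numbers $\lambda_1=0,\lambda_2,\dots,\lambda_m$. The *cascade* is the iterated median $T_m$ in which $T_j$ minimises

$$\sum_{i=1}^nk_{h_j}(x_i)|Y_i-\theta|+\lambda_j\|k_{h_j}\|\,|T_{j-1}-\theta|. \tag{2.4}$$

Each fit is thus a local median in which the preceding fit appears as one heavily weighted observation. Equivalently, $T_j$ is the point nearest to $T_{j-1}$ in a sign-test interval computed with bandwidth $h_j$.

For $B\ge e$, define

$$z_0=0,\qquad z_1=\log(\pi B/2),\qquad z_{j+1}=z_j+\log(B/z_j)\quad(j\ge1). \tag{2.5}$$

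For large $n$ there is exactly one $B$ for which $z_m=L$; see Lemma 4.1. With that value, set

$$h_j=\{6B/(a_0^2\nu)\}^{1/3}e^{-z_j}\quad(j\ge1),\qquad\lambda_j=1+z_{j-1}^{1/2}\quad(j\ge2). \tag{2.6}$$

**THEOREM 2.2.** *Under the conditions of Theorem* 2.1, *the cascade given by* (2.6) *satisfies*

$$\mathcal R(T_m)\le\{1+o(1)\}c_m.$$

Theorems 2.1 and 2.2 together give (1.3). We next identify the point beyond which further fits are of no use.

**THEOREM 2.3.** *Assume* (2.1)–(2.3).

(i) *We have $\mathcal R_\infty\ge\{1+o(1)\}(\log\Lambda)^{1/3}$. If $f$ is double exponential, the same bound holds for the infimum of $\mathcal R$ over all estimators.*

(ii) *Let $m\le L^2$ and $L/m=O(1)$. The cascade with*

$$h_j=\{\log\Lambda/(a_0^2\nu)\}^{1/3}e^{-jL/m},\qquad\lambda_2=\dots=\lambda_m=1+L^{1/2}$$

*satisfies $\mathcal R(T_m)\le\{1+o(1)\}e^{L/(2m)}(\log\Lambda)^{1/3}$.*

Since $\mathcal R_m$ is nonincreasing in $m$, this gives (1.4). By considering subsequences along which $m/L$ converges in $[0,\infty]$, we also find that, for every sequence $m=m_n$,

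$$\mathcal R_m\asymp\Lambda^{2/(9m)}(\log\Lambda)^{(m-1)/(3m)}.$$

Moreover, $\mathcal R_m=O(\mathcal R_\infty)$ if and only if $m/\log\Lambda$ is bounded away from zero.

The fits in a cascade are computed one after another. At the cost of more fits, they can be arranged in two rounds. Let $\mathcal I=\{i:|x_i|\le n^{-2/3}\}$. For $1\le j\le m$ and $i\in\mathcal I$, let $T_{ji}$ be the fit obtained from (2.4) on replacing $T_{j-1}$ by the observation $Y_i$. Each $T_{ji}$ is an ordinary weighted median, that is, a member of $\widehat\Theta_1$. Let $T^*$ be the weighted median of all the $T_{ji}$, with weight $3^j$ on $T_{ji}$.

**THEOREM 2.4.** *Let $T_m$ be the cascade of Theorem* 2.2 *or Theorem* 2.3(ii), *under the conditions stated there. If $m\le\frac18\log n$, then*

$$\mathcal R(T^*)\le\mathcal R(T_m)+o(1).$$

Take $m=\lfloor\min(L^2,\frac18\log n)\rfloor$ in Theorem 2.3(ii). Then $\mathcal R(T^*)=O\{(\log\Lambda)^{1/3}\}$ always, and $\mathcal R(T^*)\sim(\log\Lambda)^{1/3}$ if $\log\Lambda=o(\log n)$. One layer of composition therefore replaces the factor $\Lambda^{2/9}$ by $(\log\Lambda)^{1/3}$.

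Finally we return to the case where $a$ is known.

**THEOREM 2.5.** *There is an absolute constant $C_1<C_0$ such that, under* (2.1) *and* (2.2) *and for each fixed $a>0$,*

$$\inf_{\hat\theta\in\widehat\Theta_2}\sup_{g\in\mathcal G_a}E_g|\hat\theta-g(0)|\le\{C_1+o(1)\}(a/\nu)^{1/3}.$$

REMARK 2.1. Suppose instead that $a=a_0$ is known and the errors are $\sigma\varepsilon_i$, with $\sigma\in[1/\Lambda,1]$ unknown, so that $\nu$ becomes $\nu/\sigma^2$. Iterated medians commute with changes of scale, and division of the data by $\sigma$ turns this problem into ours. Hence all our bounds for iterated medians apply unchanged. The bound for arbitrary estimators in Theorem 2.3(i) does not transfer, since they need not commute with changes of scale.

REMARK 2.2. The proof of Theorem 2.1 uses only the monotonicity property (4.4). It therefore also covers any estimator formed by taking maxima and minima of weighted quantiles. There may be any number of these, at any fixed levels, provided that only $m$ weight vectors occur.

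REMARK 2.3. The idea that a minimax linear estimator can be improved by a small nonlinear perturbation is due to Sacks and Strawderman (1982). Theorem 2.5 shows that for medians one more LAD fit supplies such a perturbation. In the limit it is a limited translation rule, like those of Efron and Morris (1971). We have not tried to make $C_1$ as small as possible.

## 3. Discussion

*The form of the constant.* The following heuristic, which is not used in the proofs, explains (1.3). Take $a_0=\nu=1$. The $j$th kernel has maximum bias $a\mu_j$ and standard deviation $\sigma_j$. For triangular kernels, $\mu_j\sigma_j^2$ takes its least possible value, $2/9$. The risk of the cascade is roughly $\min_j\{a\mu_j+(\lambda_j+\sqrt{2/\pi})\sigma_j\}$. After division by $a^{1/3}$ it has $m+1$ peaks, one at each end of the range of $a$ and one at each change of $j$. If all have height $\rho$, then

$$\rho^2=\frac2\pi\sigma_1^2,\qquad\rho^3=\lambda_j^2\sigma_j^2\mu_{j-1}\quad(2\le j\le m),\qquad\rho=\Lambda^{2/3}\mu_m.$$

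Interventions by the $j$th fit are harmless at $a=1$ once $\lambda_j^2$ is about $(j-1)L/m$. Multiplying the $m+1$ equations gives (1.3). The neglected terms vanish slowly, so $c_m$ should not be read as a numerical approximation for moderate $\Lambda$.

*Constants that remain unknown.* When $m/\log\Lambda$ has a finite positive limit we obtain only the order of $\mathcal R_m$. Neighbouring bandwidths are then comparable, and a cascade need not be best. We do not know whether two rounds attain the constant in (1.4) when $\Lambda$ is a power of $n$. For known $a$, the best constant within $\widehat\Theta_m$ is open for every $m\ge2$.

*Other classes of curves.* We expect similar formulas under the constraint $|g(x)-g(0)|\le a|x|^\beta$, and in higher dimensions. Local linear LAD fits would need a different argument, since they are not monotone in the responses.

## 4. Proofs

Rescaling the responses and the design points, we may take $2f(0)=1$ and $a_0=1$. Then $\nu=n\,d(0)$. Put $r=\nu^{-1/3}$. If $a=e^{3y/2}$, then $y$ ranges over $[0,L]$, and risk over $\mathcal G_a$ is measured in units of $re^{y/2}$. By (2.3), $e^L\le n^{1/3}$.

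We identify a function with its vector of values at the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf 1$ for the vector of ones. Integration by parts in (2.1) shows that, uniformly in $n^{-9/10}\le h\le n^{-1/4}$,

$$\sum_ik_h(x_i)\sim\nu h,\qquad\sum_ik_h(x_i)|x_i|\sim\tfrac13\nu h^2,\qquad\|k_h\|^2\sim\tfrac23\nu h. \tag{4.1}$$

For bandwidths $h_j$ we put $\sigma_j=\{2/(3\nu h_j)\}^{1/2}$.

Let $\operatorname{sg}(y)=1$ if $y>0$ and $\operatorname{sg}(y)=-1$ otherwise, and let $\xi_i(t)=\operatorname{sg}(Y_i-t)$. These signs are independent, with means $\psi\{g(x_i)-t\}$, where $\psi(y)=2P(\varepsilon_1>-y)-1$. The function $\psi$ is nondecreasing, and

$$\psi(0)=0,\qquad\psi(y)-\psi(y')=\{1+o(1)\}(y-y')\quad\text{as }y,y'\to0. \tag{4.2}$$

The smallest minimiser of (1.1) exceeds $t$ exactly when the right derivative at $t$ is negative. Hence

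$$\operatorname{sg}(T_l-t)=\operatorname{sg}\Big\{\langle w_l,\xi(t)\rangle+\sum_{j<l}w'_{lj}\operatorname{sg}(T_j-t)\Big\}. \tag{4.3}$$

By induction on $l$, each $T\in\widehat\Theta_m$ determines a set $A\subset\{-1,1\}^n$ such that $\{T>t\}=\{\xi(t)\in A\}$ for all $t$, and

$$\xi'\in A\ \text{ and }\ \langle w_l,\xi-\xi'\rangle\ge0\ \text{ for all }l\le m\quad\Longrightarrow\quad\xi\in A. \tag{4.4}$$

**PROOF OF THEOREM 2.1.** We need three lemmas. The first solves the recursion (2.5).

**LEMMA 4.1.** *Let $m=o(L)$. For large $n$ there is a unique $B\ge e$ with $z_m=L$. It satisfies $B\sim\frac92c_m^3$ and $B\le e^L$. Furthermore, $\Delta\equiv\log(B/L)\to\infty$, and $z_j-z_{j-1}\ge\Delta$ for $1\le j\le m+1$.*

*Proof.* For $B\ge e$ we have $1\le z_1\le B$. The map $z\mapsto z+\log(B/z)$ is increasing on $[1,\infty)$, increases with $B$ and fixes $B$. Hence $1\le z_1\le z_2\le\dots\le B$, and $z_m$ is continuous and strictly increasing in $B$. It is at most $e$ when $B=e$, and tends to infinity with $B$. This gives existence and uniqueness.

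Put $s=L/m$, so that $s\to\infty$. For the moment take $B=\frac92\omega c_m^3$, with $\omega>0$ fixed. Summing (2.5) gives

$$z_j=\log(\pi/2)+j\log B-\sum_{1\le i<j}\log z_i. \tag{4.5}$$

In particular, by (1.3),

$$z_m-L=m\log\omega-\sum_{1\le j<m}\log\{z_j/(js)\}. \tag{4.6}$$

By Stirling's formula, $|\log B-s-\log m|\le2\log s$ for large $n$, and so $\log(B/L)\ge s-3\log s$. The increments of the sequence $z_j$ are at least $\log(B/L)$ until the sequence passes $L=ms$. Therefore

$$z_j\ge j(s-3\log s)\ge j,\qquad1\le j\le m.$$

Inserting $z_i\ge i$ in (4.5), we obtain

$$z_j\le j\{s+2\log s+3+\log(m/j)\},\qquad1\le j\le m.$$

Since $\sum_{j\le m}\log(m/j)\le m$, the sum in (4.6) is $o(m)$. Thus eventually $z_m<L$ if $\omega<1$, and $z_m>L$ if $\omega>1$. So the root satisfies $B\sim\frac92c_m^3$, and $\Delta\to\infty$. The remaining assertions follow from $z_1\le z_j\le L$ for $1\le j\le m$. □

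For $u\in(-1,1)^n$, let $Q_u$ be the law of independent signs with means $u_i$. The second lemma collects standard facts about these laws.

**LEMMA 4.2.** *Suppose $\max_i(|u_i|+|v_i|)\to0$, and let $A=A_n\subset\{-1,1\}^n$.*

(a) *If $\|u-v\|\to0$, then $Q_u(A)-Q_v(A)\to0$.*

(b) *If $\|u-v\|\to2\zeta\in(0,\infty)$, then $Q_v(A)+1-Q_u(A)\ge P(|Z|>\zeta)+o(1)$.*

(c) *If $y\to\infty$, $\limsup\|u-v\|^2/y<1$ and $Q_v(A)=O(e^{-y/2})$, then $Q_u(A)\to0$.*

*Proof.* Under $Q_u$, the variable $\Gamma=\log(dQ_u/dQ_v)$ is a sum of independent, uniformly small terms. By Taylor expansion, its mean is $\{\frac12+o(1)\}\|u-v\|^2$ and its variance is $\{1+o(1)\}\|u-v\|^2$. Pinsker's inequality gives (a).

In (b), $\Gamma$ is asymptotically $N(2\zeta^2,4\zeta^2)$. The left-hand side is at least $E\min(1,e^{-\Gamma})$, which converges to $P(|Z|>\zeta)$.

For (c), choose $b$ strictly between the lim sup and 1. Then

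$$Q_u(A)\le e^{by/2}Q_v(A)+Q_u(\Gamma>by/2).$$

The first term tends to zero by assumption, and the second by Chebyshev's inequality. □

For Gaussian observations, the probability of a set satisfying (4.4) would depend on the mean vector only through its inner products with the $w_l$. The third lemma is a substitute for this fact that holds for signs and for arbitrary weights.

Put $J=n^{1/36}$. Call fit $l$ *broad* if $w_l$ has more than $J$ nonzero entries. For a broad fit we may choose $\tau_l>0$, by continuity, so that

$$\tilde w_{li}=\min(w_{li}/\tau_l,1)\quad\text{satisfies}\quad\|\tilde w_l\|^2=J.$$

Define the weighted average $M_l(u)=\langle\tilde w_l,u\rangle/\langle\tilde w_l,\mathbf 1\rangle$.

**LEMMA 4.3.** *Let $m\le\log n$, and let $A$ satisfy* (4.4). *Suppose $u,v\in[-\delta,\delta]^n$ with $\delta=O(n^{-1/18})$, and $M_l(u)\ge M_l(v)$ for every broad fit. Then $Q_u(A)\ge Q_v(A)-o(1)$, uniformly in the weights, $A$, $u$ and $v$.*

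*Proof.* Put $\gamma=J^{-3/4}$ and $v'=v-\gamma\sum_l\tilde w_l$, the sum being over broad fits. Then $\|v-v'\|\le mJ^{-1/4}\to0$. By Lemma 4.2(a), $Q_{v'}(A)=Q_v(A)+o(1)$.

Construct $\xi\sim Q_u$ and $\xi'\sim Q_{v'}$ by thresholding the same independent uniform variables. The differences $D_i=\xi_i-\xi_i'$ are independent, and

$$ED_i=u_i-v_i',\qquad ED_i^2=2|u_i-v_i'|\le4\delta+2m\gamma,\qquad P(D_i<0)\le\delta.$$

Call an index $i$ *heavy* for a broad fit $l$ if $w_{li}\ge\tau_l$, and heavy for any other fit if $w_{li}>0$. Each fit has at most $J$ heavy indices. So, outside an event of probability at most $mJ\delta\to0$, we have $D_i\ge0$ at every heavy index. In that case $\langle w_l,D\rangle\ge0$ for fits that are not broad, and $\langle w_l,D\rangle\ge\tau_l\langle\tilde w_l,D\rangle$ for broad fits.

For a broad fit, the hypothesis and the nonnegativity of the weights give $E\langle\tilde w_l,D\rangle\ge\gamma J$. By Chebyshev's inequality,

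$$P(\langle\tilde w_l,D\rangle<0)\le\frac{J(4\delta+2m\gamma)}{\gamma^2J^2}=4\delta J^{1/2}+2mJ^{-1/4}=o(1/m).$$

With probability tending to one, therefore, $\langle w_l,D\rangle\ge0$ for all $l$. The lemma now follows from (4.4). □

We turn to the theorem. Let $B$ be as in Lemma 4.1 and put $\rho=(2B/9)^{1/3}$, so that $\rho\sim c_m$. Formula (2.6) becomes $h_j=3\rho re^{-z_j}$, which we use for $1\le j\le m+1$. Then $\sigma_j^2=\rho^2r^2e^{z_j}/B$, and (2.5) gives

$$\sigma_1=(\pi/2)^{1/2}\rho r,\qquad\sigma_{j+1}=\rho r\,e^{z_j/2}z_j^{-1/2}\quad(1\le j\le m). \tag{4.7}$$

Since $B\le e^L\le n^{1/3}$,

$$h_1=O(n^{-1/3}),\qquad1/h_{m+1}=O(n^{8/9}),\qquad\rho re^{L/2}=O(n^{-1/18}). \tag{4.8}$$

These bounds justify each use of (4.1) and Lemma 4.3 below.

Let $T\in\widehat\Theta_m$, with associated set $A$. We may assume that $\mathcal R(T)\le\rho$. For a broad fit, $M_l(k_h)$ is continuous and nondecreasing in $h>0$, and tends to 1 as $h\to\infty$. Define the *effective bandwidth* of the fit by

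$$H_l=\inf\{h>0:M_l(k_h)\ge\tfrac23\}.$$

Then, for $h>0$,

$$M_l(k_h)\ge\tfrac23\ \text{ if }h\ge H_l,\qquad M_l(k_h)\le\tfrac23\ \text{ if }h\le H_l. \tag{4.9}$$

There are at most $m$ effective bandwidths. So at least one of the $m+1$ disjoint intervals

$$(h_1,\infty),\ (h_2,h_1),\ \dots,\ (h_{m+1},h_m)$$

contains none of them. Passing to subsequences, we may treat two cases separately.

*Case 1: no $H_l$ exceeds $h_1$.* We show that $T$ is too variable when $g\equiv0$. Fix $\zeta>0$, and put $t=\zeta\sigma_1$ and $u^\pm=\frac32\psi(\pm t)k_{h_1}$. By (4.9), $M_l(u^+)\ge\psi(t)$ and $M_l(u^-)\le\psi(-t)$ for every broad fit. Two applications of Lemma 4.3 give

$$P_0(|T|\ge t)\ge Q_{\psi(-t)\mathbf 1}(A)+1-Q_{\psi(t)\mathbf 1}(A)\ge Q_{u^-}(A)+1-Q_{u^+}(A)-o(1).$$

By (4.1) and (4.2), $\|u^+-u^-\|^2\sim6t^2\nu h_1=4\zeta^2$. Lemma 4.2(b) then yields

$$\liminf P_0(|T|\ge\zeta\sigma_1)\ge P(|Z|>\zeta).$$

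Integrating over $\zeta$, and using Fatou's lemma and (4.7), we obtain

$$E_0|T|\ge\{1+o(1)\}(2/\pi)^{1/2}\sigma_1=\{1+o(1)\}\rho r.$$

The zero function lies in $\mathcal G_1$, so $\mathcal R(T)\ge\{1+o(1)\}\rho$.

*Case 2: no $H_l$ lies in $(h_{j+1},h_j)$, where $1\le j\le m$.* Here $j$ may depend on $n$, and $z_j\ge z_1\to\infty$. We show that $T$ is too biased at a suitable curve. Put

$$a=e^{3z_j/2},\qquad t=\tfrac13ah_j=\rho ra^{1/3},\qquad g(x)=a\min(|x|,h_j)=3t\{1-k_{h_j}(x)\}.$$

Then $1\le a\le\Lambda$, $g\in\mathcal G_a$ and $g(0)=0$. Fix $0<\eta<\frac13$, and define three vectors by

$$u_i=\psi\{g(x_i)-(1-3\eta)t\},\qquad v^0=\psi(\eta t)\mathbf 1,\qquad v=v^0-\tfrac32(1-\eta)\,t\,k_{h_{j+1}}.$$

By (4.2), $u_i=g(x_i)-(1-3\eta)t+o(t)$, uniformly in $i$.

Consider a broad fit. If $H_l\ge h_j$, then $M_l(g)\ge t$ by (4.9), and so

$$M_l(u)\ge3\eta t+o(t),\qquad M_l(v)\le\eta t+o(t).$$

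Otherwise $H_l\le h_{j+1}$. Then $g\ge0$ and (4.9) give

$$M_l(u)\ge-(1-3\eta)t+o(t),\qquad M_l(v)\le-(1-2\eta)t+o(t).$$

The remainders are uniform in $l$. For large $n$, therefore, $M_l(u)\ge M_l(v)$ for all broad fits, and Lemma 4.3 gives

$$P_g\{T>(1-3\eta)t\}=Q_u(A)\ge Q_v(A)-o(1). \tag{4.10}$$

Since $\mathcal R(T)\le\rho$, we have $E_0|T|\le\rho r$. By Markov's inequality,

$$Q_{v^0}(A^c)=P_0(T\le-\eta t)\le\eta^{-1}e^{-z_j/2}.$$

On the other hand, by (4.1) and (4.7),

$$\|v-v^0\|^2\sim(1-\eta)^2t^2/\sigma_{j+1}^2=(1-\eta)^2z_j.$$

Lemma 4.2(c) shows that $Q_v(A^c)\to0$. By (4.10), $E_g|T|\ge\{1-3\eta+o(1)\}t$, whence $\mathcal R(T)\ge\{1-3\eta+o(1)\}\rho$. As $\eta$ is arbitrary, Theorem 2.1 follows. □

**PROOF OF THEOREM 2.2.** Iterated medians commute with translations, so in all upper bounds we take $g(0)=0$. We first dispose of large errors, and then bound the risk of a general cascade.

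**LEMMA 4.4.** *Fix $\delta_0>0$, and let $b_n\to0$. Suppose the weights $w_i\in[0,1]$ have total $K\ge n^{1/20}$, and that $|g(x_i)|\le\delta_0/2$ whenever $w_i>0$. Then, uniformly in such $w$ and $g$,*

$$\int_{\delta_0}^\infty\big[P_g\{\langle w,\xi(t)\rangle\ge-b_nK\}+P_g\{\langle w,\xi(-t)\rangle\le b_nK\}\big]\,dt=O(n^{-3}).$$

*Proof.* Let $p(t)=P(\varepsilon_1>t/2)$, and fix $b$ with $p(\delta_0)<b<\frac12$. For large $n$, the first event implies that $\sum w_iI(Y_i>t)\ge bK$. Also $P_g(Y_i>t)\le p(t)$ when $w_i>0$ and $t\ge\delta_0$. By Chernoff's bound, the first probability is at most $\chi(t)^{bK}$, where

$$\chi(t)=\{p(t)/b\}\exp\{1-p(t)/b\}.$$

Now $\chi(t)\le\chi(\delta_0)<1$, and $\chi(t)=O(t^{-\kappa})$ by (2.2). So the integral of this probability is $O\{\chi(\delta_0)^{bK-2/\kappa}\}=O(n^{-3})$. The second probability is treated in the same way. □

**LEMMA 4.5.** *Consider a cascade with $m\le n$, with bandwidths in $[n^{-9/10},n^{-1/4}]$ and with $\max_l\lambda_l\sigma_l\to0$. Let $\delta_n\to0$. Then, uniformly in $j$ and $a$ such that $ah_j\le\delta_n$, and in $g\in\mathcal G_a$,*

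$$E_g|T_m|\le\{1+o(1)\}\Big\{\tfrac13ah_j+\big(\lambda_j+\sqrt{2/\pi}\big)\sigma_j\Big\}+3\sum_{l>j}\sigma_le^{-\lambda_l^2/2}.$$

*Proof.* Put $S_l(t)=\langle k_{h_l},\xi(t)\rangle/\|k_{h_l}\|$. By (4.3),

$$\operatorname{sg}(T_l-t)=\begin{cases}1,&\text{if }S_l(t)>\lambda_l,\\-1,&\text{if }S_l(t)\le-\lambda_l,\\\operatorname{sg}(T_{l-1}-t),&\text{otherwise.}\end{cases} \tag{4.11}$$

Consequently,

$$P_g(T_m>t)\le P_g\{S_j(t)>-\lambda_j\}+\sum_{l>j}P_g\{S_l(t)>\lambda_l\}. \tag{4.12}$$

Fix a small $\eta>0$. Choose $0<\delta_0<\frac14$ so that $|\psi(y)-y|\le\eta|y|$ for $|y|\le2\delta_0$. For large $n$, $0\le t\le\delta_0$ and $|x_i|\le h_j$,

$$E_g\xi_i(t)\le\psi(a|x_i|-t)\le(1+\eta)a|x_i|-(1-\eta)t.$$

Hence, by (4.1), for all $l\ge j$,

$$E_gS_l(t)\le\{\tfrac13(1+2\eta)ah_j-(1-2\eta)t\}/\sigma_l.$$

Define $t_0$ by $(1-2\eta)t_0=\frac13(1+2\eta)ah_j+\lambda_j\sigma_j$, and note that $t_0\to0$. For $t_0\le t\le\delta_0$, put $\zeta_l=(1-2\eta)(t-t_0)/\sigma_l$. Then $E_gS_j(t)\le-\lambda_j-\zeta_j$, and $E_gS_l(t)\le-\zeta_l$ for $l>j$.

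By Hoeffding's inequality, the $l$th summand in (4.12) is at most $\exp\{-(\lambda_l^2+\zeta_l^2)/2\}$, and the first term is at most $\exp(-\zeta_j^2/2)$. The variance of $S_j(t)$ lies in $[\frac12,1]$, and its summands are uniformly small. By the Berry–Esseen theorem, the first term is therefore also at most $P(Z>\zeta_j)+o(1)$, uniformly. Integrating these bounds gives

$$\int_0^{\delta_0}P_g(T_m>t)\,dt\le t_0+\frac1{1-2\eta}\Big[\{(2\pi)^{-1/2}+o(1)\}\sigma_j+(\pi/2)^{1/2}\sum_{l>j}\sigma_le^{-\lambda_l^2/2}\Big].$$

By (4.12) and Lemma 4.4, the integral over $t>\delta_0$ is $O(mn^{-3})=o(\sigma_j)$. The same argument applies to $P_g(T_m\le-t)$. Add the two bounds, note that $(2\pi)^{1/2}<3$, and let $\eta\to0$. □

Now take the cascade (2.6), with $\rho=(2B/9)^{1/3}$ as before. By (4.7) and Lemma 4.1, uniformly in $1\le j\le m$,

$$\big(\lambda_j+\sqrt{2/\pi}\big)\sigma_j=\{1+o(1)\}\rho re^{z_{j-1}/2},$$

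and

$$\sum_{l=2}^m\sigma_le^{-\lambda_l^2/2}\le\rho r\sum_{l\ge1}e^{-(l\Delta)^{1/2}}=o(\rho r).$$

Given $a=e^{3y/2}$ with $0\le y\le L$, choose $j$ so that $z_{j-1}\le y\le z_j$. Then $\frac13ah_j=\rho re^{y/2}e^{y-z_j}$. In view of (4.8), Lemma 4.5 applies. Uniformly in $a$, it gives

$$\sup_{g\in\mathcal G_a}\frac{E_g|T_m|}{\rho ra^{1/3}}\le\{1+o(1)\}\big\{e^{y-z_j}+e^{(z_{j-1}-y)/2}\big\}+o(1).$$

The sum of the two exponentials is convex in $y$, and is at most $1+e^{-\Delta/2}$ at each end of $[z_{j-1},z_j]$. Since $\Delta\to\infty$ and $\rho\sim c_m$, Theorem 2.2 follows. □

**PROOF OF THEOREM 2.3.** In this proof, $\rho=(\log\Lambda)^{1/3}=(3L/2)^{1/3}$.

(i) Let $T$ be an estimator with $\mathcal R(T)\le\rho$. Fix $0<\eta<1$, and put

$$t=(1-\eta)\rho r\Lambda^{1/3},\qquad g_0\equiv t,\qquad g_1(x)=\min(\Lambda|x|,t).$$

Then $g_0\in\mathcal G_1$, $g_1\in\mathcal G_\Lambda$ and $g_0-g_1=tk_{t/\Lambda}$. By (4.1),

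$$\|g_0-g_1\|^2\sim\tfrac23\nu t^3/\Lambda=(1-\eta)^3L.$$

The event $\mathcal E=\{T\le(1-\eta)t\}$ satisfies $P_{g_0}(\mathcal E)\le\rho r/(\eta t)=O(e^{-L/2})$.

If $T$ is an iterated median, then $\mathcal E$ is determined by the signs at level $(1-\eta)t$. So (4.2) and Lemma 4.2(c) give $P_{g_1}(\mathcal E)\to0$.

Suppose instead that $T$ is arbitrary and $f(y)=\frac12e^{-|y|}$. Put $b_i=g_0(x_i)-g_1(x_i)\ge0$. The $i$th term of $\log(dP_{g_1}/dP_{g_0})$ is bounded in absolute value by $b_i$, and under $P_{g_1}$ it has mean $b_i+e^{-b_i}-1\le b_i^2/2$. The proof of Lemma 4.2(c) therefore applies to the full data, and again $P_{g_1}(\mathcal E)\to0$.

In either case $E_{g_1}|T|\ge\{1-\eta+o(1)\}t$. Thus $\mathcal R(T)\ge\{(1-\eta)^2+o(1)\}\rho$, and $\eta$ is arbitrary.

(ii) Put $y_j=jL/m$. Then $h_j=\rho re^{-y_j}$ and $\sigma_j=\frac23\rho re^{y_j/2}L^{-1/2}$, so that

$$\sum_{l=2}^m\sigma_le^{-\lambda_l^2/2}\le\rho rL^2e^{-\sqrt L}=o(\rho r).$$

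For $a=e^{3y/2}$ with $y_{j-1}\le y\le y_j$, Lemma 4.5 gives, uniformly in $a$,

$$\sup_{g\in\mathcal G_a}\frac{E_g|T_m|}{\rho ra^{1/3}}\le\{1+o(1)\}\big\{\tfrac13e^{y-y_j}+\tfrac23e^{(y_j-y)/2}\big\}+o(1)\le\{1+o(1)\}e^{L/(2m)}.\qquad\Box$$

**PROOF OF THEOREM 2.4.** Fix a level $t$. Let $\bar\xi(t)$ and $V_j$ be the averages over $i\in\mathcal I$ of $\xi_i(t)$ and of $\operatorname{sg}(T_{ji}-t)$, respectively. By (4.3), $\operatorname{sg}(T_{ji}-t)=\operatorname{sg}\{S_j(t)+\lambda_j\xi_i(t)\}$. Therefore

$$V_j=\begin{cases}1,&\text{if }S_j(t)>\lambda_j,\\-1,&\text{if }S_j(t)\le-\lambda_j,\\\bar\xi(t),&\text{otherwise.}\end{cases}$$

Moreover, $T^*>t$ if and only if $\sum_j3^jV_j>0$.

Call $j$ *decisive* in the first two cases. The index 1 is always decisive. By (4.11), $\operatorname{sg}(T_m-t)=V_j$ for the largest decisive $j$. As in the usual representation of a decision list by a threshold function, the geometric weights make this index prevail. Indeed, if $V_j=-1$ and $\bar\xi(t)\le3^{-m}$, then

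$$\sum_l3^lV_l\le-3^j+\sum_{l<j}3^l+3^{-m}\sum_{l>j}3^l\le-\tfrac12\,3^j<0.$$

Thus $T^*>t$ implies that either $T_m>t$ or $\bar\xi(t)>3^{-m}$. Likewise, $T^*\le-t$ implies that either $T_m\le-t$ or $\bar\xi(-t)<-3^{-m}$. Hence

$$E_g|T^*|\le E_g|T_m|+\int_0^\infty\big[P_g\{\bar\xi(t)>3^{-m}\}+P_g\{\bar\xi(-t)<-3^{-m}\}\big]\,dt.$$

The size of $\mathcal I$ is of exact order $n^{1/3}$. For $i\in\mathcal I$ we have $g(x_i)=O(n^{-1/6})$, uniformly in $g\in\mathcal G_\Lambda$, whereas $3^{-m}\ge n^{-1/7}$. By Hoeffding's inequality, the integrand is at most $2\exp(-cn^{1/21})$ for some $c>0$, all $t\ge0$ and large $n$. Together with Lemma 4.4, this shows that the integral is $O(n^{-3})$ uniformly in $g$. The theorem follows. □

**PROOF OF THEOREM 2.5.** Rescale so that $a=1$. Put

$$h=(6u_0^2/\nu)^{1/3},\qquad\sigma=\{2/(3\nu h)\}^{1/2},\qquad b=h/(2\sigma).$$

Then $h/(3\sigma)=u_0$, $b=3u_0/2$ and $\sigma E|Z+u_0|=C_0r$. Let $p$ and $q$ be the weight vectors proportional to $k_h(x_i)$ and to $I(|x_i|\le h)$, each normalised to have sum 1. Let $T_1$ be the weighted median with weights $p$. For $0<\alpha<1$, let $T_2$ be the smallest minimiser of

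$$\sum_i\{(1-\alpha)p_i+\alpha q_i\}|Y_i-\theta|+\tfrac12\alpha h\,|T_1-\theta|.$$

Take any sequence $g=g_n\in\mathcal G_1$ with $g(0)=0$. Passing to a subsequence, we may suppose that

$$\sigma^{-1}(\langle p,g\rangle,\langle q,g\rangle)\to\mu=(\mu_1,\mu_2).$$

We first locate $\mu$. On the window $|x_i|\le h$ we have $0\le|x_i|\mp g(x_i)\le2h$. For $0<\eta<1$, the points with $|x_i|\le(1-\eta)h$ have $q_i\le\{1+o(1)\}p_i/(2\eta)$. The remaining points have total $q$-weight $\eta+o(1)$. It follows that

$$|\mu_1|\le u_0,\qquad|\mu_2|\le b,\qquad b\mp\mu_2\le\frac{u_0\mp\mu_1}{2\eta}+4b\eta\quad(0<\eta<1).$$

These inequalities define a compact set $\mathcal M$, on which $|\mu_1|=u_0$ only at the two points $\pm(u_0,b)$.

By (2.1) and (4.1), $\|p\|^2\sim\sigma^2$ and $\langle p,q\rangle=\|q\|^2\sim\frac34\sigma^2$. Hence, for each fixed $t$, the central limit theorem gives

$$\sigma^{-1}\big(\langle p,\xi(\sigma t)\rangle,\langle q,\xi(\sigma t)\rangle\big)\to(U-t,V-t)$$

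in distribution. Here $(U,V)$ is normal with mean $\mu$, variances $1$ and $\frac34$, and covariance $\frac34$. In particular, $D=V-U$ is nondegenerate and independent of $V$. By (4.3), $T_2/\sigma$ converges in distribution to

$$\operatorname{median}\{U+\alpha(D-b),\ U,\ U+\alpha(D+b)\}=U+\alpha\phi(D),$$

where $\phi(D)=\operatorname{sg}(D)(|D|-b)_+$.

The event $T_2>t$ implies that $\langle(1-\alpha)p+\alpha q,\xi(t)\rangle>-\alpha h/2$, and similarly for the lower tail. Hoeffding's inequality and Lemma 4.4, used as in Lemma 4.5, therefore show that $T_2/\sigma$ is uniformly integrable. So

$$\sigma^{-1}E_g|T_2|\to R(\alpha,\mu)\equiv E|U+\alpha\phi(D)|.$$

It remains to show that $\max_{\mu\in\mathcal M}R(\alpha,\mu)<E|Z+u_0|$ for some $\alpha$. The derivative

$$\partial R/\partial\alpha=E[\operatorname{sg}\{V-D+\alpha\phi(D)\}\,\phi(D)]$$

is continuous and bounded on $[0,1]\times\mathcal M$. Take $\alpha=0$ and $\mu=(u_0,b)$. Since $V$ is symmetric about $b$ and independent of $D$, the conditional mean of $\operatorname{sg}(V-D)$ given $D$ has the sign of $b-D$. This is opposite to the sign of $\phi(D)$ whenever $|D|>b$. The derivative is therefore strictly negative at this point. By symmetry the same is true at $-(u_0,b)$.

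Consequently there are $c>0$ and open neighbourhoods in $\mathcal M$ of these two points on which, for all small $\alpha$,

$$R(\alpha,\mu)\le R(0,\mu)-c\alpha\le E|Z+u_0|-c\alpha.$$

On the rest of $\mathcal M$, compactness shows that $R(0,\mu)=E|Z+\mu_1|$ is at most $E|Z+u_0|-c'$ for some $c'>0$. There $R(\alpha,\mu)=R(0,\mu)+O(\alpha)$ uniformly. A sufficiently small $\alpha$ thus gives the required strict inequality. Neither $\mathcal M$ nor $R$ depends on $a$, $f$ or the design, so the resulting constant $C_1$ is absolute. □
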